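\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\J}{\mathbf J}
\newcommand{\G}{\mathcal G}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title[BvM for the Calder\'on problem with infinitely many unknowns]{Bernstein--von Mises theorems for the Calder\'on problem with infinitely many conductivity values}
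\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the statistical Calder\'on problem in any dimension $d\ge2$, for conductivities that are constant on each cell of an infinite partition graded towards the boundary. The information operator is shown to be an isomorphism of an explicit Hilbert space. On a Whitney partition this yields a Bernstein--von Mises theorem for $D$ unknowns, $O(D)$ electrodes and $N$ measurements, with total variation error $O(D/\sqrt N)$. It also yields a nonparametric Bernstein--von Mises theorem in the supremum norm, with asymptotically exact credible bands for the whole conductivity.
\end{abstract}

\maketitle

\section{Introduction}

Bayesian methods for nonlinear inverse problems supply credible sets along with point estimates, and Bernstein--von Mises (BvM) theorems certify that these sets have the right frequentist coverage. For several \emph{mildly ill-posed} problems such theorems are known for infinite-dimensional parameters \cite{Nic20,MNP21}, where they rest on inverting the information operator. General Gaussian approximations in growing dimension \cite{Lu17,Kat23,KS25} likewise need quantitative control of the curvature of the posterior.

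The \emph{Calder\'on problem} of recovering a conductivity $\gamma$ in $\Omega\subset\R^d$ from boundary measurements is \emph{severely ill-posed}, and over smoothness classes the optimal statistical rates are logarithmic \cite{AN19}. Bohr \cite{Boh22} proved a BvM theorem for conductivities that equal $1$ near $\partial\Omega$ and are constant on a \emph{fixed finite} number $D$ of known cells. We know of no extension of that theorem to growing or infinite dimension. The obstacle is that the Lipschitz stability constant of \cite{AV05} grows at least like the exponential of a power of $D$ when the cells are refined uniformly \cite{Ron06}.

In this article the cells are refined towards the boundary instead. We take a partition $\Omega_0,\Omega_1,\Omega_2,\dots$ in which the size of $\Omega_k$, $k\ge1$, is comparable to its distance $r_k$ from $\partial\Omega$, as in a Whitney decomposition. The conductivity is known only on $\Omega_0$, which may be an arbitrarily small neighbourhood of one boundary point. Thus
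\begin{equation}\label{defH}
\gamma_\theta=1+\sum_{k\ge1}\theta_k1_{\Omega_k},\qquad \theta\in H:=\Big\{h:\ \|h\|^2:=\sum_{k\ge1}h_k^2/r_k^2<\infty\Big\}.
\end{equation}
The finite partitions of \cite{Boh22} are a special case, and we keep the measurement model of that paper.

Our contribution is to extend Bohr's theorem to a number of unknowns that grows polynomially with the sample size, with an explicit error bound, and then to infinitely many unknowns. The cells remain known, they accumulate only at $\partial\Omega$, and $\gamma_\theta$ tends to $1$ there. Some restriction on the partition is unavoidable: on uniform grids the Gaussian approximation already fails for $D$ of order $(\log N)^d$ (Proposition \ref{limits}).

The analytical input is that the norm in \eqref{defH} is equivalent to the information norm. Meshes adapted to the depth-dependent resolution of impedance tomography appear in \cite{WR14}; see also \cite{AS17}. The closest stability results known to us are those of Garde and Hyv\"onen \cite{GH22,GH26}, for the planar problem linearised at $\gamma=1$ on spaces of polyharmonic functions, and the nonlinear estimates of \cite{GHH25} in a ball, under sign and decay conditions on Zernike coefficients. For finite-dimensional classes, \cite{Har19,AS22,AAFS26} show that Lipschitz stability persists with finitely many measurements. Here we need a nonlinear estimate in every dimension $d$, with constants independent of $D$.

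\subsection{Main results}\label{results}

Full definitions are given in \S\ref{model}. We fix a graded partition, with $r_1\ge r_2\ge\dots$, and a closed, bounded, convex set $\Theta\subset H$ on which $\gamma_\theta\ge\gamma_{\min}>0$. Let $H_D\subset H$ be the span of the first $D$ coordinates, let $h^D$ be the projection of $h$ onto $H_D$, and put $\Theta_D=\Theta\cap H_D$.

The forward map is the difference of Dirichlet-to-Neumann operators $F(\theta)=\Lambda_{\gamma_\theta}-\Lambda_1$. A collection $\J$ of $M$ electrodes, with mesh size $\Delta(\J)$, turns $F(\theta)$ into an $M\times M$ matrix $G_\theta$ with rows $G_\theta(1),\dots,G_\theta(M)$. The data $Z_N=(Y_i,X_i)_{i\le N}$, with law $P^N_\theta$, are
\[
Y_i=G_\theta(X_i)+\epsilon_i,\qquad X_i\sim\mathrm{Uniform}\{1,\dots,M\},\quad\epsilon_i\sim\mathcal N_M(0,I),
\]
with all $X_i,\epsilon_i$ independent. Each row is observed on average
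\[
n=N/M
\]
times, so $n^{-1/2}$ is the noise level of the experiment. We write $\HS$ for Hilbert--Schmidt operators and norms; for matrices this is the Frobenius norm.

\begin{theorem}\label{info}
The map $F\colon\Theta\to\HS(L^2(\partial\Omega))$ is smooth. Denote its derivative by $\I_\theta$. There are $c,C,\delta>0$, depending only on $\Omega$, the partition and $\Theta$, such that:
\begin{enumerate}[label=(\roman*)]
\item For $\theta,\theta'\in\Theta$ and $h\in H$,
\begin{gather*}
c\|h\|\le\|\I_\theta h\|_\HS\le C\|h\|,\\
c\|\theta-\theta'\|\le\|F(\theta)-F(\theta')\|_\HS\le C\|\theta-\theta'\|.
\end{gather*}
In particular, the information operator $\N_\theta=\I_\theta^*\I_\theta$ is an isomorphism of $H$.
\item If
\begin{equation}\label{mesh}
\Delta(\J)\le\delta r_D,
\end{equation}
then for $\theta,\theta'\in\Theta_D$ and $h\in H_D$ the same bounds hold with $dG_\theta$ and $G$ in place of $\I_\theta$ and $F$.
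\end{enumerate}
\end{theorem}

We use priors $\Pi$ on $\Theta_D$ with Lebesgue density proportional to a measurable function $\pi$ that takes values in $[1,\kappa]$ for some $\kappa\ge1$. The posterior is
\[
d\Pi(\theta|Z_N)\propto\exp\Big(-\frac12\sum_{i=1}^N|Y_i-G_\theta(X_i)|^2\Big)d\Pi(\theta).
\]
Let $\vartheta$ be a draw from it and $\bar\theta_N$ its mean. Given $\theta_0\in\Theta_D$, put
\[
\Gamma=dG_{\theta_0}^*dG_{\theta_0},\qquad
\Psi_N=\theta_0+\frac1n\Gamma^{-1}\sum_{i=1}^NdG_{\theta_0}(X_i)^*\big(Y_i-G_{\theta_0}(X_i)\big).
\]
Here adjoints and covariance operators refer to the inner product of $H_D\subset H$. The Fisher information of $Z_N$ is $n\Gamma$. Total variation distances are normalised to lie in $[0,1]$.

\begin{theorem}\label{bvm}
Assume \eqref{mesh}. Suppose that $\Theta_D$ contains the ball in $H_D$ of radius $b>0$ about $\theta_0$, and that $|\pi(\theta)-\pi(\theta_0)|\le\omega(\|\theta-\theta_0\|)$ for a concave nondecreasing $\omega\colon[0,\infty)\to[0,\infty)$. Put
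\[
\tau=\sqrt{(D+\log M)/n}.
\]
Then, under $P^N_{\theta_0}$,
\begin{align}
\E\,\big\|\mathcal L\big(\sqrt n(\vartheta-\Psi_N)\,\big|\,Z_N\big)-\mathcal N(0,\Gamma^{-1})\big\|_\TV&\le C\big(\tau+\omega(\tau)\big),\label{tv}\\
\E\min\big(1,\sqrt n\,\|\bar\theta_N-\Psi_N\|\big)&\le C\big(\tau+\omega(\tau)\big)^{1/2}.\label{mean}
\end{align}
The constant $C$ depends only on $\Omega$, the partition, $\Theta$, $b$ and $\kappa$. It does not depend on $D$, $\J$, $N$ or $\theta_0$.
\end{theorem}

For a finite partition, fixed electrodes and a continuous positive prior density, this gives \cite[Theorem 1.2]{Boh22} together with a rate. On a Whitney partition one can take $M\asymp D$, and for Lipschitz $\pi$ the error in \eqref{tv} is then $O(D/\sqrt N)$.

Next we let the truth have infinitely many nonzero coordinates. We regard the space $c_0$ of null sequences as a subspace of $L^\infty(\Omega)$, so that $\|\theta-\theta'\|_\infty=\|\gamma_\theta-\gamma_{\theta'}\|_{L^\infty(\Omega)}$. Let $\iota_k=r_k1_{\Omega_k}$ be the standard orthonormal basis of $H$.

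\begin{theorem}\label{npbvm}
Let the partition be infinite, let $\theta_0$ be an interior point of $\Theta\subset H$, and let $\pi\colon\Theta\to[1,\kappa]$ be uniformly continuous. Choose $D=D_N\to\infty$ and $\J=\J_N$ satisfying \eqref{mesh} and
\begin{equation}\label{tuning}
(D+\log M)/n\to0,\qquad n\|\theta_0-\theta_0^D\|^2\to0,
\end{equation}
and use the prior with density proportional to $\pi$ on $\Theta_D$. There is a centred Gaussian measure $\mathcal N_{\theta_0}$ on $c_0$ whose coordinates have covariances $r_kr_l\langle\N_{\theta_0}^{-1}\iota_k,\iota_l\rangle$, and under $P^N_{\theta_0}$:
\begin{enumerate}[label=(\roman*)]
\item $\mathcal L(\sqrt n(\vartheta-\bar\theta_N)|Z_N)\to\mathcal N_{\theta_0}$ in probability, in the bounded Lipschitz metric for laws on $c_0$;
\item $\sqrt n(\bar\theta_N-\theta_0)\to\mathcal N_{\theta_0}$ in distribution in $c_0$;
\item if $0<\alpha<1$ and $\Pi(\|\vartheta-\bar\theta_N\|_\infty\le R_N|Z_N)=1-\alpha$, then $\sqrt nR_N$ converges in probability to a positive constant, and
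\[
P^N_{\theta_0}\big(\|\gamma_{\bar\theta_N}-\gamma_{\theta_0}\|_{L^\infty(\Omega)}\le R_N\big)\to1-\alpha.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Rates]
On a Whitney partition $r_k\asymp k^{-1/(d-1)}$. Let $M\asymp D$ and suppose that $|\theta_{0,k}|=O(r_k^s)$ for some $s>d$. Then $n\|\theta_0-\theta_0^D\|^2=O(ND^{-2(s-1)/(d-1)})$. So \eqref{tuning} holds for $D\asymp N^a$ whenever $\frac{d-1}{2(s-1)}<a<\frac12$, and the band has width of order $N^{-(1-a)/2}$. The choice $D\asymp\sqrt N/\log N$ works for all $s>d$ at once. The limit $\mathcal N_{\theta_0}$ is the efficient one (Remark \ref{efficiency}).
\end{remark}

Our last result shows that the order $D=o(n)$ cannot be improved for bounded $\Theta\subset H$, and that polynomially many cells cannot be placed away from the boundary.

\begin{proposition}\label{limits}
Let $t_N$ be the total variation distance in \eqref{tv}.
\begin{enumerate}[label=(\roman*)]
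\item In the setting of Theorem \ref{bvm}, if $D/n\to\infty$, then $t_N\to1$.
\item Consider instead arbitrary finite partitions with all $r_k>0$ and arbitrary electrodes, both depending on $N$. Let $\theta_0=0$, and let the priors be supported in $\{\|\theta\|_\infty\le R\}$ for a fixed $R$. For each compact $\Sigma\subset\Omega$ there is $C_\Sigma$ such that, if $\Sigma$ contains at least $C_\Sigma(\log N)^d$ cells, then $t_N\to1$ along those $N$ for which $\Gamma$ is invertible.
\end{enumerate}
\end{proposition}

\subsection{A statistical Calder\'on problem on graded partitions}\label{model}

Let $\Omega\subset\R^d$, $d\ge2$, be a smooth bounded domain and $\rho(x)=\dist(x,\partial\Omega)$.

\begin{definition}\label{graded}
Let $\Omega_0,\Omega_1,\dots\subset\Omega$ be finitely or countably many disjoint domains, called \emph{cells}, which cover $\Omega$ up to a null set. Two cells are \emph{neighbours} if some open ball in $\Omega$ meets both and is covered by them up to a null set. The partition is \emph{graded} if:
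\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} $r_k:=\dist(\Omega_k,\partial\Omega)>0$ for $k\ge1$, and there are $K\ge1$ and points $x_k$ with $B(x_k,r_k/K)\subset\Omega_k\subset B(x_k,Kr_k)$ for all $k\ge1$;
\item\label{G2} $\Omega\cap B_0\subset\Omega_0$ for some ball $B_0$ centred on $\partial\Omega$;
\item\label{G3} every cell is joined to $\Omega_0$ by a finite chain of neighbours.
\end{enumerate}
\end{definition}

Comparing volumes in \ref{G1} gives
\begin{equation}\label{volume}
\sum_{k\ge1}r_k^d<\infty,
\end{equation}
so we may order the cells by decreasing $r_k$. We identify a sequence $h$ with the function $\sum_{k\ge1}h_k1_{\Omega_k}$, and with the operator of multiplication by this function.

\begin{example}
(a) The partitions in \cite{Boh22} are finite, have piecewise smooth interfaces and satisfy $\bar\Omega_k\subset\Omega$ for $k\ge1$. They are graded. In our coordinates the parameter set used there is $\Theta=[\gamma_{\min}-1,\gamma_{\max}-1]^D$.

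(b) Decompose $\Omega$ into dyadic Whitney cubes, and subdivide each cube any fixed number of times. Merge the cubes that meet a small ball $B_0$ centred on $\partial\Omega$ into one cell $\Omega_0$. This \emph{Whitney partition} is graded, and $r_k\asymp k^{-1/(d-1)}$. A natural parameter set is
\[
\Theta=\{\theta:\|\theta\|\le R,\ \gamma_{\min}\le\gamma_\theta\le\gamma_{\max}\},
\]
with any $R>0$ and $0<\gamma_{\min}<1<\gamma_{\max}$.
\end{example}

For $\theta\in H$ with $\inf\gamma_\theta>0$ and $f\in H^{1/2}(\partial\Omega)$, let $u_\theta^f\in H^1(\Omega)$ solve $\operatorname{div}(\gamma_\theta\nabla u)=0$ with trace $f$. The Dirichlet-to-Neumann operator is given by $\langle\Lambda_{\gamma_\theta}f,f'\rangle=\int_\Omega\gamma_\theta\nabla u^f_\theta\cdot\nabla u^{f'}_\theta$. Proposition \ref{structure} shows that $F(\theta)$ extends to a Hilbert--Schmidt operator on $L^2(\partial\Omega)$.

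\begin{definition}
A collection of electrodes $\J$ consists of disjoint measurable sets $J_1,\dots,J_M\subset\partial\Omega$ of positive measure. With $J_0=\partial\Omega\setminus\bigcup_{i\ge1}J_i$ and $\psi_i=|J_i|^{-1/2}1_{J_i}$, set
\[
G^{ij}_\theta=\langle F(\theta)\psi_i,\psi_j\rangle\quad(1\le i,j\le M),\qquad\Delta(\J)=\max_{i\ge1}\diam J_i+|J_0|^{1/(d-1)}.
\]
\end{definition}

The matrix $G_\theta$ is that of \cite{Boh22}. In $\Delta(\J)$ we have replaced the exponent $1/2$ used there by $1/(d-1)$, so that both terms are lengths. Condition \eqref{mesh} can be met with $M=O(r_D^{1-d})$ electrodes.

Throughout, constants implied by $\lesssim$ may depend on $\Omega$, the partition and $\Theta$, and in \S\ref{proofs} also on $b$ and $\kappa$. They never depend on $D$, $\J$ or $N$. Like $\delta$, they are not explicit.

\section{Analytical aspects}

We first prove the norm equivalence at $\gamma=1$. We then show that changing the conductivity gives a compact perturbation, and that the perturbed operator is injective.

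\subsection{Almost orthogonality}

Put $q=(d-1)/2$. For $k,l\ge1$ and $z\in\partial\Omega$ define
\[
e_k(z)=r_k^{-q}\Big(1+\frac{|z-x_k|}{r_k}\Big)^{-d},\qquad
g_{kl}=\Big(\frac{r_k\wedge r_l}{r_k\vee r_l}\Big)^q\Big(1+\frac{|x_k-x_l|}{r_k\vee r_l}\Big)^{-d}\le1.
\]
We shall repeatedly use that $\int_{\partial\Omega}(1+|z-x|/r)^{-s}dz\lesssim r^{d-1}$ for $s\ge d$, $x\in\R^d$ and $r>0$. The next lemma is a version of the almost diagonal estimates of Frazier and Jawerth \cite{FJ90}.

\begin{lemma}\label{ortho}
The matrix $(g_{kl}^{3/2})$ is bounded on $\ell^2$. If functions $a_k,b_k$ on $\partial\Omega$ satisfy $|a_k|,|b_k|\le e_k$ and $\|a_k\|_{L^2}\le\eta$, then
\begin{equation}\label{synthesis}
\Big\|\sum_k\lambda_k\,a_k\otimes b_k\Big\|_{L^2(\partial\Omega\times\partial\Omega)}\lesssim\eta^{1/2}\|\lambda\|_{\ell^2}.
\end{equation}
One can always take $\eta\lesssim1$, and hence $\sum_k\langle Ea_k,b_k\rangle^2\lesssim\|E\|_\HS^2$ for all $E\in\HS$.
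\end{lemma}

\begin{proof}
Let $I_j=\{l:2^{-j-1}<r_l\le2^{-j}\}$ for $j\in\mathbb Z$. The balls $B(x_l,r_l/K)$, $l\in I_j$, are disjoint and lie within distance $O(2^{-j})$ of $\partial\Omega$. So a ball of radius $R\ge2^{-j}$ contains $\lesssim(2^jR)^{2q}$ of their centres. Summing over dyadic annuli gives
\[
\sum_{l\in I_j}(1+|x_k-x_l|/R)^{-d}\lesssim(2^jR)^{2q}.
\]
Take $R=r_k\vee2^{-j}$ and write $t=2^{-j}/r_k$. Then
\[
\sum_{l\in I_j}g_{kl}^{3/2}r_l^q\lesssim r_k^q\,t^q\,(t\wedge t^{-1})^{3q/2}(1\vee t^{-1})^{2q}=r_k^q\,(t\wedge t^{-1})^{q/2}.
\]
The sum over $j$ is $\lesssim r_k^q$, and Schur's test proves the first claim.

Next we show that $\langle e_k,e_l\rangle\lesssim g_{kl}$. Let $r_l\le r_k$ and $\ell=|x_k-x_l|$. If $\ell\le r_k$ or $|z-x_k|\ge\ell/2$, then $e_k(z)\lesssim r_k^{-q}(1+\ell/r_k)^{-d}$. As $\int e_l\lesssim r_l^q$, these points contribute $\lesssim g_{kl}$. At the remaining points $\ell>r_k$ and $|z-x_l|\ge\ell/2$, so $e_l(z)\lesssim r_l^{d-q}\ell^{-d}$. They contribute $\lesssim(r_l/r_k)^{d-q}(r_k/\ell)^d\lesssim g_{kl}$.

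The Gram matrix of the functions $a_k\otimes b_k$ therefore has entries of size $\lesssim\min(\eta^2,g_{kl})g_{kl}\le\eta g_{kl}^{3/2}$. This proves \eqref{synthesis}. The last claim follows from $\|e_k\|_{L^2}\lesssim1$ and duality.
\end{proof}

\subsection{Linearisation at the constant conductivity}

Let $Tf(x)=\int_{\partial\Omega}p(x,z)f(z)\,dz$ be the gradient of the harmonic extension of $f\in L^2(\partial\Omega)$. On a smooth bounded domain, the derivatives of total order $j\ge1$ of the Dirichlet Green function are $O(|x-y|^{2-d-j})$ \cite{Kra67}. Consequently
\begin{equation}\label{poisson}
|p(x,z)|\lesssim|x-z|^{-d},\qquad|p(x,z)-p(x,z')|\lesssim\frac{|z-z'|}{|x-z|^{d+1}}\quad\text{if }|z-z'|\le\tfrac12|x-z|.
\end{equation}
For $x\in\Omega_k$ we have $|x-z|\gtrsim r_k+|z-x_k|$, and so
\begin{equation}\label{cell}
|x-z|^{-d}\lesssim r_k^{q-d}e_k(z).
\end{equation}
For $h\in H$ let $Ah$ be the operator with kernel $\int_\Omega h(x)\,p(x,z)\cdot p(x,z')\,dx$. Thus $\langle(Ah)f,f'\rangle=\int_\Omega h\,Tf\cdot Tf'$.

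\begin{proposition}\label{flat}
For all $h\in H$ we have $\|h\|\lesssim\|Ah\|_\HS\lesssim\|h\|$.
\end{proposition}

For the lower bound we need a weighted, exterior form of Calder\'on's density theorem for products of harmonic gradients \cite{Cal80}. Let $\mathcal O=\{x\in\R^d:|x|\ge1\}$, and let $C_0(\mathcal O)$ be the space of continuous functions on $\mathcal O$ that vanish at infinity. Let $\mathcal U$ be the set of real harmonic functions on $\R^d\setminus\{0\}$ that are homogeneous of degree at most $-d$.

\begin{lemma}\label{density}
The functions $|x|^{2d}\nabla u\cdot\nabla v$ with $u,v\in\mathcal U$ span a dense subspace of $C_0(\mathcal O)$.
\end{lemma}

\begin{proof}
These functions are $O(|x|^{-2})$, so they lie in $C_0(\mathcal O)$. Let $\mu$ be a finite signed measure on $\mathcal O$ that annihilates them. We must show that $\mu=0$.

Write $x^*=x/|x|^2$. For $\psi\in C^\infty(\R^d)$, let $\tilde\psi$ be $\psi$ minus its Taylor polynomial of degree $3$ at $0$, and set
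\[
\nu(\psi)=\int_{\mathcal O}|x|^{2d}\,\Delta\big(|x|^{4-2d}\tilde\psi(x^*)\big)\,d\mu(x).
\]
The integrand is bounded by $C|x|^{-2}\|\psi\|_{C^4(\bar B(0,1))}$. Hence $\nu$ is a compactly supported distribution of order at most $4$.

Let $e,e'$ be orthonormal vectors and $\zeta(x)=e\cdot x+ie'\cdot x$. For integers $a,b\ge2$, the Kelvin transforms $u=|x|^{2-d}\zeta(x^*)^a$ and $v=|x|^{2-d}\bar\zeta(x^*)^b$ have real and imaginary parts in $\mathcal U$. Since $\Delta(uv)=2\nabla u\cdot\nabla v$, we get $\nu(\zeta^a\bar\zeta^b)=0$.

Let $\nu'$ be the push-forward of $\nu$ to $\mathbb C$ under $\zeta$. We have shown that the compactly supported distribution $|\zeta|^4\nu'$ annihilates all polynomials, so it vanishes. Thus $\nu'$ is supported at $0$ and has order at most $4$. It follows that $\nu((e\cdot x)^j)=0$ for all $j\ge5$ and all unit vectors $e$. These powers span the homogeneous polynomials of degree $j$. So $|x|^6\nu$ annihilates all polynomials, and $\nu$ is supported at $0$.

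Given $\varphi\in C_c^\infty(\R^d\setminus\{0\})$, take $\psi(y)=|y|^{4-2d}\varphi(y^*)$. Then $0=\nu(\psi)=\int|x|^{2d}\Delta\varphi\,d\mu$. By Weyl's lemma, $|x|^{2d}\mu$ is a harmonic function on the connected set $\R^d\setminus\{0\}$. It vanishes for $|x|<1$, and therefore everywhere.
\end{proof}

\begin{proof}[Proof of Proposition \ref{flat}]
By \eqref{poisson} and \eqref{cell},
\begin{equation}\label{kernel}
\int_\Omega|h(x)|\,|p(x,z)|\,|p(x,z')|\,dx\lesssim\sum_k\frac{|h_k|}{r_k}e_k(z)e_k(z').
\end{equation}
The upper bound follows from \eqref{synthesis}.

For the lower bound, the uniform exterior ball condition provides $c_0>0$ and points $y_k$ such that, with $s_k=c_0r_k$,
\[
B(y_k,s_k)\cap\Omega=\emptyset,\qquad|y_k-x_k|\lesssim r_k.
\]
The map $\sigma_k(x)=(x-y_k)/s_k$ sends $\bar\Omega$ into $\mathcal O$. It sends $B(x_k,r_k/K)$ to a ball of fixed radius inside a fixed bounded set. We can therefore choose continuous functions $\varphi_k$ of integral one, supported in these image balls, \emph{from a finite family}. They satisfy
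\[
s_k^{-d-1}\int_\Omega h\,(\varphi_k\circ\sigma_k)=h_k/s_k.
\]

Fix $\varepsilon>0$ and apply Lemma \ref{density} to each member of this family, multiplied by $|x|^{2d}$. We obtain a number $m$ and functions $u_{ki},v_{ki}$, $i\le m$, from a finite subset of $\mathcal U$, with
\[
\Big|\varphi_k-\sum_{i=1}^m\nabla u_{ki}\cdot\nabla v_{ki}\Big|\le\varepsilon|x|^{-2d}\quad\text{on }\mathcal O.
\]
Let $a_{ki}$ and $b_{ki}$ be the traces on $\partial\Omega$ of the harmonic functions $s_k^{-q}u_{ki}\circ\sigma_k$ and $s_k^{-q}v_{ki}\circ\sigma_k$. Since $|z-y_k|\gtrsim r_k+|z-x_k|$ on $\partial\Omega$, we have $|a_{ki}|,|b_{ki}|\le C_\varepsilon e_k$. As $2q+2=d+1$, the last two displays give
\begin{equation}\label{local}
\frac{|h_k|}{s_k}\le\sum_{i=1}^m|\langle(Ah)a_{ki},b_{ki}\rangle|+\varepsilon s_k^{d-1}\int_\Omega\frac{|h(x)|}{|x-y_k|^{2d}}\,dx.
\end{equation}
For $x\in\Omega_l$ we have $|x-y_k|\ge s_k\vee r_l$, and hence $|x-y_k|\gtrsim(r_k\vee r_l)+|x_k-x_l|$. The last term of \eqref{local} is thus
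\[
\lesssim\varepsilon\sum_l\frac{r_k^{d-1}r_l^{d+1}}{\big((r_k\vee r_l)+|x_k-x_l|\big)^{2d}}\frac{|h_l|}{r_l}\le\varepsilon\sum_lg_{kl}^2\frac{|h_l|}{r_l}.
\]
Taking $\ell^2$ norms in $k$ and applying Lemma \ref{ortho}, we find $\|h\|\le C'_\varepsilon\|Ah\|_\HS+C\varepsilon\|h\|$ with $C$ independent of $\varepsilon$. Choose $\varepsilon=1/(2C)$.
\end{proof}

\subsection{Piecewise constant conductivities}

The nonlinearity of $F$ is controlled by the weaker norm
\[
|h|_*=\sup_kr_k^{-3/4}|h_k|,\qquad\|h\|_\infty\lesssim|h|_*\lesssim\|h\|.
\]
Since $|h-h^D|_*\le r_D^{1/4}\|h\|$, weakly convergent sequences in $H$ converge in $|\cdot|_*$. In particular, $\Theta$ and the closed unit ball of $H$ are $|\cdot|_*$-compact.

\begin{proposition}\label{structure}
The map $F$ is smooth with values in $\HS$, and its derivatives of each order are bounded on $\Theta$. The formula
\[
\langle(\I_{\theta,\theta'}h)f,f'\rangle=\int_\Omega h\,\nabla u_\theta^f\cdot\nabla u_{\theta'}^{f'}
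\]
defines bounded operators $\I_{\theta,\theta'}\colon H\to\HS$. We have $\I_\theta=\I_{\theta,\theta}$, and for $\theta,\theta',\eta,\eta'\in\Theta$,
\begin{align}
F(\theta)-F(\theta')&=\I_{\theta,\theta'}(\theta-\theta'),\label{aless}\\
\|\I_{\theta,\theta'}h-Ah\|_\HS&\lesssim|h|_*,\label{compact}\\
\|\I_{\theta,\theta'}h-\I_{\eta,\eta'}h\|_\HS&\lesssim\big(|\theta-\eta|_*+|\theta'-\eta'|_*\big)\|h\|.\label{weaklip}
\end{align}
\end{proposition}

\begin{proof}
We first show that $hT\colon L^2(\partial\Omega)\to L^2(\Omega;\R^d)$ satisfies
\begin{equation}\label{hT}
\|hT\|_\HS\lesssim\|h\|,\qquad\|hT\|_\op\lesssim|h|_*.
\end{equation}
By \eqref{poisson} and \eqref{cell}, $\|hT\|_\HS^2\lesssim\sum_kh_k^2/r_k\lesssim\|h\|^2$. For the second bound, the Cauchy--Schwarz inequality gives $|Tf(x)|^2\lesssim\rho(x)^{-1}\int|x-z|^{-d}f(z)^2dz$. As $|h|\le|h|_*\rho^{3/4}$ and $\rho(x)\le|x-z|$,
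\[
\|hTf\|_{L^2}^2\lesssim|h|_*^2\int_{\partial\Omega}f(z)^2\int_\Omega|x-z|^{1/2-d}\,dx\,dz\lesssim|h|_*^2\|f\|_{L^2}^2.
\]

For $\Phi\in L^2(\Omega;\R^d)$ put $R_\theta\Phi=\nabla w$, where $w\in H^1_0(\Omega)$ solves
\begin{equation}\label{weak}
\int_\Omega\gamma_\theta\nabla w\cdot\nabla\varphi=\int_\Omega\Phi\cdot\nabla\varphi\qquad\text{for all }\varphi\in H^1_0(\Omega).
\end{equation}
Then $\|R_\theta\|_\op\le1/\inf\gamma_\theta$ and $R_\theta-R_\eta=-R_\theta(\theta-\eta)R_\eta$. So $\theta\mapsto R_\theta$ is smooth on the open set $\{\inf\gamma_\theta>0\}\subset H$, with derivatives of each order bounded on $\Theta$. Moreover $\nabla u_\theta^f=Tf+S_\theta f$, where $S_\theta=-R_\theta(\theta T)$. By \eqref{hT}, on $\Theta$,
\[
\|S_\theta\|_\HS\lesssim1,\qquad\|S_\theta-S_\eta\|_\op\lesssim|\theta-\eta|_*.
\]
Now \eqref{compact} and \eqref{weaklip} follow from \eqref{hT} and the identities
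\begin{align*}
\I_{\theta,\theta'}h-Ah&=S_{\theta'}^*(hT)+(hT)^*S_\theta+S_{\theta'}^*hS_\theta,\\
\I_{\theta,\theta'}h-\I_{\eta,\eta'}h&=(S_{\theta'}-S_{\eta'})^*(hT+hS_\theta)+(hT+hS_{\eta'})^*(S_\theta-S_\eta).
\end{align*}
Equation \eqref{aless} is Alessandrini's identity, obtained by testing each of the two conductivity equations with the solution of the other. It also holds for $\theta'=0$, where it reads
\[
F(\theta)=A\theta-(\theta T)^*R_\theta(\theta T).
\]
This proves smoothness and the derivative bounds. Letting $\theta'\to\theta$ in \eqref{aless} identifies the derivative.
\end{proof}

Injectivity follows from Gebauer's localised potentials \cite{Geb08}, used as in \cite{Har19} and \cite{Boh22}. We give the proof because the partition may be infinite. This is the only place where \ref{G2} and \ref{G3} are used.

\begin{proposition}\label{injective}
The map $F$ is injective on $\Theta$, and $\I_\theta$ is injective on $H$ for each $\theta\in\Theta$.
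\end{proposition}

\begin{proof}
Let $0\ne h\in H$. Follow a chain of neighbours from $\Omega_0$ to a cell where $h\neq0$, and stop at the first such cell, $\Omega_m$. Let $U$ be the union of the cells of this chain and the balls linking them. Then $h=h_m1_{\Omega_m}$ almost everywhere on $U$. Fix a ball $B$ with $\bar B\subset\Omega_m$. We claim that for no $\theta\in\Theta$ is there a constant $C$ with
\begin{equation}\label{noloc}
\|\nabla u_\theta^f\|_{L^2(B)}\le C\|\nabla u_\theta^f\|_{L^2(\Omega\setminus U)}\qquad\text{for all }f\in H^{1/2}(\partial\Omega).
\end{equation}

Suppose that \eqref{noloc} holds, and fix a unit vector $e$. By the Riesz theorem there is $\Phi'\in L^2(\Omega;\R^d)$, vanishing on $U$, such that $\Phi=e1_B-\Phi'$ is orthogonal to every $\nabla u_\theta^f$. Let $w$ solve \eqref{weak}. Both sides of \eqref{weak} vanish for $\varphi=u_\theta^f$, so the equation holds for all $\varphi\in H^1(\Omega)$. The extension of $w$ by zero is therefore harmonic in $B_0$. By analyticity $w=0$ in $B_0$, and then in $\Omega_0$.

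Suppose that $w=0$ on one cell of the chain, and let $B'$ be the ball linking it to the next cell $\Omega_l$. Then $\gamma_\theta\nabla w=(1+\theta_l)\nabla w$ almost everywhere in $B'\cup\Omega_l$. So $w$ is harmonic in the connected set $(B'\cup\Omega_l)\setminus\bar B$. It vanishes on an open subset, and hence on the whole set. By induction, $w=0$ in $\Omega_m\setminus\bar B$. Now test \eqref{weak} with $\varphi\in C_c^\infty(\Omega_m)$ equal to $e\cdot x$ near $\bar B$. This gives $|B|=(1+\theta_m)\int_{\Omega_m}e\cdot\nabla w=0$, a contradiction.

By the claim, for each $\theta\in\Theta$ there is $f$ with
\[
|h_m|\int_B|\nabla u_\theta^f|^2>\|h\|_\infty\int_{\Omega\setminus U}|\nabla u_\theta^f|^2.
\]
Then $\int_\Omega h|\nabla u_\theta^f|^2$ is nonzero and has the sign of $h_m$. Hence $\I_\theta h\ne0$. Given $\theta\ne\theta'$, apply this to $h=\theta'-\theta$, interchanging $\theta$ and $\theta'$ if needed so that $h_m<0$. The Dirichlet principle gives
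\[
\langle(F(\theta')-F(\theta))f,f\rangle\le\int_\Omega h|\nabla u_\theta^f|^2<0.\qedhere
\]
\end{proof}

\section{Finitely many electrodes}

As in \cite{AS22,Boh22}, we absorb the discretisation error into the stability estimate for full data. The point here is that electrodes of size comparable to the smallest cell suffice.

\subsection{Projection errors}

Let $P_\J$ be the orthogonal projection of $L^2(\partial\Omega)$ onto the span of $\psi_1,\dots,\psi_M$. Then $Q_\J E=P_\J EP_\J$ is an orthogonal projection in $\HS$, and $\|Q_\J E\|_\HS$ is the Frobenius norm of the matrix $(\langle E\psi_i,\psi_j\rangle)$. We may thus identify $G_\theta$ with $Q_\J F(\theta)$.

As $\Delta(\J)\to0$ we have $P_\J f\to f$ for Lipschitz $f$, and hence for all $f\in L^2$. By density of finite rank operators, $Q_\J E\to E$ for all $E\in\HS$. Since $\|Q_\J\|_\op\le1$, this convergence is uniform on compact sets.

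\begin{lemma}\label{projection}
For each $\varepsilon>0$ there is $\delta>0$, independent of $D$, such that \eqref{mesh} implies
\[
\|(1-Q_\J)\I_{\theta,\theta'}h\|_\HS\le\varepsilon\|h\|\qquad\text{for all }\theta,\theta'\in\Theta,\ h\in H_D.
\]
\end{lemma}

\begin{proof}
The set $\{\I_{\theta,\theta'}h-Ah:\theta,\theta'\in\Theta,\ \|h\|\le1\}$ is compact in $\HS$: by \eqref{compact} and \eqref{weaklip}, it is a continuous image of a $|\cdot|_*$-compact set. As $\Delta(\J)\le\delta r_1$, the map $1-Q_\J$ is uniformly small on it for small $\delta$.

It remains to treat $Ah$. Let $\delta\le1/2$, $k\le D$ and $x\in\Omega_k$. The electrodes have diameter at most $\delta r_k$, so \eqref{poisson} and \eqref{cell} give
\[
|(1-P_\J)p(x,\cdot)|\lesssim r_k^{q-d}a_k,\qquad a_k:=\max(\delta,1_{J_0})\,e_k.
\]
Here $\|a_k\|_{L^2}\lesssim\delta+r_k^{-q}|J_0|^{1/2}\le\delta+\delta^q\lesssim\delta^{1/2}$. As in \eqref{kernel}, the kernel of $(1-P_\J)Ah$ is bounded by a constant times $\sum_{k\le D}r_k^{-1}|h_k|\,a_k\otimes e_k$. Since $Ah$ is symmetric, \eqref{synthesis} yields
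\[
\|(1-Q_\J)Ah\|_\HS\le2\|(1-P_\J)Ah\|_\HS\lesssim\delta^{1/4}\|h\|.\qedhere
\]
\end{proof}

\subsection{Stability estimates}

In finite dimensions, injectivity gives Lipschitz stability by a compactness argument \cite{Bou13}. Proposition \ref{flat} and \eqref{compact} make up for the lack of compactness of the unit sphere of $H$.

\begin{proposition}\label{stability}
There is $c>0$ such that $\|\I_{\theta,\theta'}h\|_\HS\ge c\|h\|$ whenever $\theta,\theta'\in\Theta$, $h\in H$ and $\theta-\theta'=th$ for some $t\ge0$.
\end{proposition}

\begin{proof}
Otherwise there are sequences with $\theta^{(j)}-\theta'^{(j)}=t_jh^{(j)}$, $\|h^{(j)}\|=1$ and $\I_{\theta^{(j)},\theta'^{(j)}}h^{(j)}\to0$. Pass to a subsequence along which they have weak limits $\theta,\theta'\in\Theta$ and $h\in H$, and $t_j\to t$. Then $\theta-\theta'=th$, and the convergence also holds in $|\cdot|_*$. By \eqref{weaklip}, $\I_{\theta,\theta'}h^{(j)}\to0$, so $\I_{\theta,\theta'}h=0$. Proposition \ref{flat} and \eqref{compact} give
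\[
1\lesssim\|\I_{\theta,\theta'}h^{(j)}\|_\HS+|h^{(j)}|_*\longrightarrow|h|_*,
\]
so $h\ne0$. If $t=0$, then $\I_\theta h=0$. If $t>0$, then $\theta\neq\theta'$ and $F(\theta)=F(\theta')$ by \eqref{aless}. Both cases contradict Proposition \ref{injective}.
\end{proof}

\section{Proofs of the main theorems}\label{proofs}

\subsection{The information operator}

\begin{proof}[Proof of Theorem \ref{info}]
Smoothness and the upper bounds are contained in Proposition \ref{structure}. The lower bounds in (i) are the cases $t=0$ and $t=1$ of Proposition \ref{stability}. For (ii), apply Lemma \ref{projection} with $\varepsilon=c/2$, and then halve $c$.
\end{proof}

\subsection{Gaussian approximation in growing dimension}

We use two standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{SF} Let $W$ be a standard Gaussian vector. Let $\phi$ be an $L$-Lipschitz map, defined on a subset of $\bar B(0,R)\subset\R^m$ containing $0$, with $\phi(0)=0$. Then $\E\sup_x|\langle W,\phi(x)\rangle|\le2LR\sqrt m$. This follows from the Sudakov--Fernique inequality \cite[\S7.2]{Ver18}.
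\item\label{LSI} Let $\nu\propto e^{-V}$ be a probability measure on a Euclidean ball, with $d^2V\ge m>0$. Then $\nu$ has covariance at most $1/m$, and every probability measure $\mu$ with a smooth positive density on the ball satisfies the logarithmic Sobolev inequality
\[
\mathrm{KL}(\mu|\nu)\le\frac1{2m}\int\Big|\nabla\log\frac{d\mu}{d\nu}\Big|^2d\mu;
\]
see \cite{BL00}.
\end{enumerate}
The use of \ref{LSI} to compare a posterior with a Gaussian is taken from \cite{Deh19,KGB22,Kat23}. With only a bound on third derivatives, this method requires $D^2=o(n)$. We reach $D=o(n)$ because \eqref{weaklip} involves the norm $|\cdot|_*$, in which a standard Gaussian vector of $H_D$ has size $O(1)$.

\begin{proof}[Proof of Theorem \ref{bvm}]
We may assume that $\tau\le\tau_0$ for a small constant $\tau_0$, since otherwise both bounds are trivial. Note that $n^{-1/2}\le\tau$.

\emph{Step 1: the design.} For $h\in\Theta_D-\theta_0$ put
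\[
\G(h)=n^{-1/2}\big(G_{\theta_0+h}(X_i)-G_{\theta_0}(X_i)\big)_{i\le N}\in\R^{NM},\qquad L=d\G(0).
\]
The vector $W=(\epsilon_i)_{i\le N}$ is standard Gaussian and independent of $X=(X_i)_{i\le N}$. The posterior density of $h=\vartheta-\theta_0$ is proportional to $\pi(\theta_0+h)e^{-V(h)}$, where
\[
V(h)=\frac n2|\G(h)|^2-\sqrt n\,\langle W,\G(h)\rangle.
\]
Let $\mathcal A$ be the event that every electrode is drawn between $n/2$ and $2n$ times. Chernoff's bound gives $P(\mathcal A^c)\le2Me^{-n/8}\lesssim\tau$, because $\log M\le\tau_0^2n$. On $\mathcal A$, Theorem \ref{info} and Proposition \ref{structure} give a constant $c_1>0$ with
\begin{equation}\label{Gbounds}
\begin{gathered}
|\G(h)|\ge c_1\|h\|,\qquad|d\G(h)v|\ge c_1\|v\|,\\
\|d^j\G(h)\|_\op\lesssim1\quad(j=1,2,3),\qquad\|d\G(h)-L\|_\op\lesssim|h|_*.
\end{gathered}
\end{equation}
The operators $\Gamma_j=dG_{\theta_0}(j)^*dG_{\theta_0}(j)$ are nonnegative with sum $\Gamma$, and $L^*L=n^{-1}\sum_i\Gamma_{X_i}$ has mean $\Gamma$. By independence, and since $\tr(\Gamma_j\Gamma_{j'})\ge0$,
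\begin{equation}\label{empirical}
\E\|L^*L-\Gamma\|_\HS^2\le\frac1n\sum_{j=1}^M\tr\Gamma_j^2\le\frac1n\tr\Gamma^2\lesssim\frac Dn.
\end{equation}

\emph{Step 2: localisation and convexity.} Fix a design in $\mathcal A$. By \eqref{Gbounds}, fact \ref{SF} applies to $h\mapsto\G(h)$ and to $(h,v)\mapsto d^2\G(h)[v,v]$ with $\|v\|\le1$. So
\[
\mathcal S:=\sup_h|\langle W,\G(h)\rangle|+\sup_{h,\,\|v\|\le1}|\langle W,d^2\G(h)[v,v]\rangle|
\]
has conditional expectation $\lesssim\sqrt D$. For a constant $\varepsilon>0$ chosen below, let $\mathcal A'=\mathcal A\cap\{\mathcal S\le\varepsilon\sqrt n\}$. Markov's inequality gives $P(\mathcal A\setminus\mathcal A')\lesssim\tau/\varepsilon$. On $\mathcal A'$, for $\|v\|=1$,
\[
d^2V(h)[v,v]=n|d\G(h)v|^2+\big\langle n\G(h)-\sqrt nW,d^2\G(h)[v,v]\big\rangle\ge n\big(c_1^2-C\|h\|-\varepsilon\big).
\]
Fix $0<\beta\le b$ with $C\beta\le c_1^2/4$, and require $\varepsilon\le c_1^2/4$. Then
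\begin{equation}\label{convex}
d^2V\ge c_1^2n/2\quad\text{on }\BB:=\{h\in H_D:\|h\|\le\beta\}.
\end{equation}
Outside $\BB$ we have $V\ge n(c_1^2\beta^2/2-\varepsilon)$. For $\|h\|\le\beta'\le\beta$ we have $V\le n(C\beta'^2+\varepsilon)$. Fix $\beta'$ and $\varepsilon$ so small that the first bound exceeds the second by at least $c_1^2\beta^2n/4$. As $\Theta$ is bounded and $D\le\tau_0^2n$, a comparison of volumes shows that, on $\mathcal A'$ and for small $\tau_0$,
\begin{equation}\label{tail}
\Pi(\vartheta-\theta_0\notin\BB\,|\,Z_N)\le\kappa\,(C/\beta')^De^{-c_1^2\beta^2n/4}\lesssim e^{-c_2n}
\end{equation}
with a constant $c_2>0$.

\emph{Step 3: comparison with the Gaussian.} Let
\[
V_0(h)=\frac n2\langle\Gamma h,h\rangle-\sqrt n\,\langle W,Lh\rangle,
\]
and define probability measures $\mu\propto e^{-V_0}$ on $H_D$ and $\nu\propto e^{-V}$ on $\BB$. Since $\Psi_N-\theta_0=n^{-1/2}\Gamma^{-1}L^*W$, we have $\mu=\mathcal N(\Psi_N-\theta_0,(n\Gamma)^{-1})$. If $\mu(\BB)\ge1/2$, apply \ref{LSI}, \eqref{convex} and Pinsker's inequality to $\mu$ conditioned on $\BB$. On $\mathcal A'$ this gives
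\begin{equation}\label{pinsker}
\|\mu-\nu\|_\TV\lesssim\mu(\BB^c)+\Xi^{1/2},\qquad\Xi:=\frac1n\int_\BB\|\nabla(V-V_0)\|^2d\mu.
\end{equation}
If $\mu(\BB)<1/2$, the same bound is trivial. We claim that
\begin{equation}\label{claim}
\E[1_{\mathcal A}\,\mu(\BB^c)]+\E[1_{\mathcal A}\,\Xi]\lesssim D/n.
\end{equation}

Again fix a design in $\mathcal A$, and write $\E_X$ for the conditional expectation. Realise a draw from $\mu$ as
\[
h=n^{-1/2}\big(\Gamma^{-1}L^*W+\Gamma^{-1/2}W'\big),
\]
with $W'$ an independent standard Gaussian vector in $H_D$. Given only $X$, the vector $h$ is centred Gaussian with covariance $\lesssim1/n$. In particular $\E_X\|h\|^4\lesssim(D/n)^2$, which bounds the first term of \eqref{claim}. The coordinate $h_k=r_k\langle h,\iota_k\rangle$ has variance $\lesssim r_k^2/n$. By \eqref{volume},
\[
\E_X|h|_*^{4d}\le\sum_kr_k^{-3d}\,\E_X|h_k|^{4d}\lesssim n^{-2d}\sum_kr_k^d\lesssim n^{-2d},
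\]
and hence $\E_X|h|_*^4\lesssim n^{-2}$.

For $h\in\BB$ put $\mathcal R(h)=d\G(h)-L$. Then
\[
\nabla(V-V_0)(h)=n\big[\mathcal R(h)^*\G(h)+L^*(\G(h)-Lh)\big]+n(L^*L-\Gamma)h-\sqrt n\,\mathcal R(h)^*W.
\]
We bound the second moments of these three terms on $\{h\in\BB\}$. By \eqref{Gbounds}, the first has norm $\lesssim n|h|_*\|h\|$, so its second moment is $\lesssim D$. The second has second moment $\lesssim n\|L^*L-\Gamma\|_\HS^2$.

For the third, write $W=W_\parallel+W_\perp$, where $W_\parallel$ is the projection onto the range of $L$. This range has dimension $D$, so $\E_X|W_\parallel|^4\lesssim D^2$. The vector $W_\perp$ is independent of $h$, and $\|\mathcal R(h)\|_\HS^2\lesssim D|h|_*^2$. Therefore
\[
n\,\E_X\big[1_\BB(h)\|\mathcal R(h)^*W\|^2\big]\lesssim n\,\E_X\big[|h|_*^2(|W_\parallel|^2+D)\big]\lesssim D.
\]
Averaging over the design and using \eqref{empirical} proves \eqref{claim}. With \eqref{pinsker} we obtain $\E[1_{\mathcal A'}\|\mu-\nu\|_\TV]\lesssim\tau$.

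\emph{Step 4: the prior.} The posterior law of $\vartheta-\theta_0$, conditioned on $\BB$, is $\nu_\pi\propto\pi(\theta_0+\cdot)\,\nu$. Since $1\le\pi\le\kappa$,
\[
\|\nu_\pi-\nu\|_\TV\le\int|\pi(\theta_0+h)-\pi(\theta_0)|\,d\nu\lesssim\|\mu-\nu\|_\TV+\int\omega(\|h\|)\,d\mu.
\]
By Jensen's inequality and concavity, the last integral has conditional expectation at most $\omega(C\tau)\lesssim\omega(\tau)$ on $\mathcal A$. Thus $t:=\|\nu_\pi-\mu\|_\TV$ satisfies
\begin{equation}\label{tbound}
\E[1_{\mathcal A'}t]\lesssim\tau+\omega(\tau).
\end{equation}
Together with \eqref{tail} and $1-P(\mathcal A')\lesssim\tau$, this proves \eqref{tv}.

\emph{Step 5: the posterior mean.} Fix data in $\mathcal A'$. By \ref{LSI} and $\nu_\pi\le\kappa\nu$, the measure $\nu_\pi$ has covariance $\lesssim1/n$, and so does $\mu$. Let $m_1,m_2$ be their means. Couple $\xi_1\sim\nu_\pi$ and $\xi_2\sim\mu$ so that they differ with probability $t$. Then
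\[
(1-t)(m_1-m_2)=\E\big[\big((\xi_1-m_1)-(\xi_2-m_2)\big)1_{\xi_1\ne\xi_2}\big].
\]
Pairing with a unit vector and applying the Cauchy--Schwarz inequality gives $(1-t)\|m_1-m_2\|\lesssim\sqrt{t/n}$. Now $m_2=\Psi_N-\theta_0$, and $\|\bar\theta_N-\theta_0-m_1\|\lesssim e^{-c_2n}$ by \eqref{tail}. Hence $\min(1,\sqrt n\|\bar\theta_N-\Psi_N\|)\lesssim\sqrt t+\tau$ on $\mathcal A'$, and \eqref{mean} follows from \eqref{tbound}.
\end{proof}

Condition \eqref{mesh} entered this proof only through the conclusion of Theorem \ref{info}(ii). For fixed $D$ the proof therefore applies to any electrodes for which those bounds hold, including the ones in \cite{Boh22}.

\subsection{The infinite-dimensional limit}

\begin{proof}[Proof of Theorem \ref{npbvm}]
The Kullback--Leibler divergence between $P^N_{\theta_0}$ and $P^N_{\theta_0^D}$ is
\[
\frac n2\|Q_\J(F(\theta_0)-F(\theta_0^D))\|_\HS^2\lesssim n\|\theta_0-\theta_0^D\|^2\to0.
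\]
Also $\sqrt n\|\theta_0-\theta_0^D\|_\infty\to0$. We may therefore assume that the data are generated by $\theta_0^D$, and replace $\theta_0$ by $\theta_0^D$ in the centring of (ii). For large $N$, Theorem \ref{bvm} applies at $\theta_0^D$ with fixed $b$ and a fixed concave modulus $\omega$ of $\pi$, where $\omega(0+)=0$. Let $\Gamma_N$, $L_N$ and $\Psi_N$ be the corresponding objects.

As $\Delta(\J)\le\delta r_D\to0$, the uniformly bounded operators $O_N=\I_{\theta_0^D}^*Q_\J\I_{\theta_0^D}$ converge strongly to $\N_{\theta_0}$. The operator $\Gamma_N$ is the compression of $O_N$ to $H_D$, and $\|\Gamma_N^{-1}\|_\op\lesssim1$. For $v\in H$ and $u=\N_{\theta_0}^{-1}v$, it follows that
\[
\|\Gamma_N^{-1}v^D-u^D\|\lesssim\|v^D-\Gamma_Nu^D\|\le\|\N_{\theta_0}u-O_Nu^D\|\to0.
\]
So the matrix entries of $\Gamma_N^{-1}$ converge to those of $\N_{\theta_0}^{-1}$.

A centred Gaussian vector $\xi$ in $H_D$ with covariance $\lesssim1$ satisfies
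\[
\E\sup_{k>m}|\xi_k|^d\lesssim\sum_{k>m}r_k^d\qquad(m\ge0).
\]
By \eqref{volume}, the laws of all such vectors form a tight family on $c_0$. Within this family, entrywise convergence of covariances therefore implies weak convergence. This shows that $\mathcal N_{\theta_0}$ exists and that $\mathcal N(0,\Gamma_N^{-1})\to\mathcal N_{\theta_0}$ weakly on $c_0$. Since $\|\cdot\|_\infty\lesssim\|\cdot\|$, assertion (i) follows from \eqref{tv} and \eqref{mean}.

Given the design, $\sqrt n(\Psi_N-\theta_0^D)$ is centred Gaussian with covariance $\Gamma_N^{-1}L_N^*L_N\Gamma_N^{-1}$. By \eqref{empirical}, the distance of this operator from $\Gamma_N^{-1}$ tends to zero in probability, in operator norm. By the previous paragraph, the conditional law converges weakly to $\mathcal N_{\theta_0}$ in probability. Hence so does the unconditional law, and \eqref{mean} gives (ii).

For (iii) we follow the usual argument for credible bands \cite{CN14}. The norm of a nonzero centred Gaussian vector in a separable Banach space has a continuous distribution function that is strictly increasing on $[0,\infty)$; see \cite[\S4.4]{Bog98}. By (i), $\sqrt nR_N$ thus converges in probability to the $(1-\alpha)$-quantile of $\|\cdot\|_\infty$ under $\mathcal N_{\theta_0}$. The coverage statement follows from (ii) and Slutsky's lemma.
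\end{proof}

\begin{remark}[Efficiency]\label{efficiency}
Fix $h\in H$. Given the design, the log-likelihood ratio of $\theta_0+h/\sqrt n$ to $\theta_0$ has law $\mathcal N(-v_N/2,v_N)$ under $P^N_{\theta_0}$, where $v_N=\sum_i|G_{\theta_0+h/\sqrt n}(X_i)-G_{\theta_0}(X_i)|^2$. As $\log M=o(n)$, the electrodes are drawn $(1+o_P(1))n$ times each, uniformly. Hence $v_N\to\langle\N_{\theta_0}h,h\rangle$ in probability. The experiments are thus locally asymptotically normal, and $\mathcal N_{\theta_0}$ is the optimal limit law in the convolution theorem \cite[\S3.11]{VW96}.
\end{remark}

\subsection{Limits of the Gaussian approximation}

\begin{proof}[Proof of Proposition \ref{limits}]
In both cases it suffices to show that $\mathcal N(\Psi_N,(n\Gamma)^{-1})$ gives vanishing mass to the support of the prior, uniformly in the centre $\Psi_N$.

(i) As $\Gamma\lesssim1$, the Gaussian density is at most $(Cn)^{D/2}$. The set $\Theta_D$ lies in a ball of fixed radius, so its volume is at most $(C/D)^{D/2}$. Its Gaussian mass is at most $(C^2n/D)^{D/2}\to0$.

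(ii) We use a dimension count in the tradition of \cite{Man01,Ron06}; the corresponding sharp singular value count is proved in \cite{SJ26}. The functions $p(\cdot,z)$ are harmonic and uniformly bounded near $\Sigma$. Cover $\Sigma$ by finitely many small balls, and expand $p(\cdot,z)\cdot p(\cdot,z')$ to degree $m$ on each. The interior derivative estimates for harmonic functions give a space of piecewise polynomials, of dimension at most $Cm^d$, which approximates all these products on $\Sigma$ within $C2^{-m}$. Here $C$ depends only on $\Sigma$ and $\Omega$.

Take $m=\lceil\log N\rceil$. If $\Sigma$ contains more than $Cm^d$ cells, then some $h\ne0$ supported on these cells is $L^2$-orthogonal to that space. Normalise it so that $h_k=\|h\|_\infty=1$ for some $k$. The kernel of $Ah$ is then $O(2^{-m})$, so $\langle\Gamma h,h\rangle\le\|Ah\|_\HS^2=O(4^{-m})$. By the Cauchy--Schwarz inequality, the $k$th coordinate of the Gaussian has variance at least
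\[
\frac{h_k^2}{n\langle\Gamma h,h\rangle}\ge c\,\frac{4^m}N\to\infty.
\]
Hence the Gaussian mass of $\{\|\theta\|_\infty\le R\}$ tends to zero.
\end{proof}

\end{document}
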